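\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\seg}[1]{\langle #1\rangle}

\title{\bf\Large Counting the rows needed for one entry of a function\\
of a matrix with few nonzero diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rows of a real symmetric matrix $A$ must be read to approximate one diagonal entry of $f(A)$. Here $f$ is continuous, $\|A\|_2\le1$, and the nonzeros of $A$ lie on a known symmetric set $D$ of diagonals that includes the main diagonal. Let $E_k(f)>0$ be the error of best polynomial approximation of degree $k$ on $[-1,1]$, and let $\U_k$ be the $k$-fold sumset of $D$. The submatrix technique of Hamadi, Mahdavi-Amiri and Schweitzer reaches the error $E_k(f)$ from at most $|\U_k|$ rows. We prove that, for each $\theta<1$, every adaptive randomized algorithm with error $\theta E_k(f)$ reads at least $c|\U_k|$ rows in the worst case, provided that the entry is far enough from the boundary of the matrix and $D$ is not contained in a set $\{0,\pm a,\pm b,\pm(a+b)\}$. The constant $c>0$ depends only on $\theta$ and $|D|$, and not on $f$, $k$ or the positions of the diagonals. For the excluded patterns, other than those contained in a set $\{0,\pm b,\pm2b\}$, we prove the same bound at the smaller error $E_k(f)/(10\sqrt k)$.
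\end{abstract}

\section{Introduction}
Single entries of a matrix function $f(A)$ serve as centrality measures in networks, as local densities in electronic structure theory and as marginal variances in statistics. When $A$ is large and sparse, such an entry can be approximated from a small part of $A$. The reason is that $[p(A)]_{ij}$, for a polynomial $p$ of degree $k$, involves only walks of length at most $k$ in the graph of $A$; see, e.g., \cite{BR}.

Hamadi, Mahdavi-Amiri and Schweitzer \cite{HMS} made this part explicit for matrices whose nonzeros lie on a few diagonals with arbitrary offsets. Let $D$ be the set of offsets, with $0\in D=-D$, and let
\[
\U_k:=D+\dots+D\qquad(k\text{ summands}).
\]
They showed that $[p(A)]_{ij}$ is an entry of $p(B)$, where $B$ is a principal submatrix of order at most $|\U_k|$ \cite[Lemma~4.1 and Proposition~4.4]{HMS}. Suppose that $A$ is symmetric with spectrum in $[-1,1]$, and let $E_k(f)$ be the error of best uniform approximation of $f$ on this interval by polynomials of degree at most $k$. Then the best polynomial, evaluated at $B$, gives the error $E_k(f)$ at most, and $f(B)$ gives $2E_k(f)$ at most \cite[Theorem~4.2]{HMS}. The number $|\U_k|$ depends on the arithmetic of the offsets. With $d$ superdiagonals, its order ranges from $k$ to $k^d$.

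Here we ask whether so many rows are necessary. An algorithm could sample walks, follow only the large entries, or decide what to read next from what it has already seen. We show that none of this helps in the worst case. Suppose that $D$ is not contained in a set $\{0,\pm a,\pm b,\pm(a+b)\}$, which is automatic for $d\ge4$, and that $i+\U_k$ lies in the index range of $A$. Then, for every continuous $f$ with $E_k(f)>0$ and every $\theta<1$,
\[
\text{approximating }[f(A)]_{ii}\text{ with error }\theta E_k(f)\text{ requires at least }c(d,\theta)\,|\U_k|\text{ rows};
\]
see Theorem~\ref{thm:main}. Thus the sumset of \cite{HMS} determines the cost for each such pattern and each function, with no logarithmic loss. For the pattern of the seven-point stencil on a sufficiently large grid, for example, a diagonal entry of the inverse of a matrix with spectrum in $[1,\kappa]$, $\kappa\ge2$, costs $\Theta(\kappa^{3/2})$ rows already at the fixed accuracy $1/100$.

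The closest earlier work is that of Montanaro and Shao \cite{MS}. For every continuous $f$, they proved a lower bound that is linear in the approximation degree $k$, using matrices with two nonzeros per row. They also proved a bound that is exponential in $k$ for general sparse matrices. The latter cannot hold for a fixed number of diagonals, where $|\U_k|\le(2k+1)^d$. Sakamoto and Fujii \cite{SF} gave polynomial upper bounds for lattice-local matrices, together with hardness results in terms of complexity classes. The lower bounds of Andoni, Krauthgamer and Pogrow \cite{AKP} count entries of the right-hand side of a linear system. Lower bounds on matrix--vector products, such as those of \cite{DEM}, do not apply here, since $2d+1$ generic products determine $A$. We know of no earlier lower bound for general $f$ that reflects the growth of $|\U_k|$.

We follow \cite{MS} in coupling a product of sparse orthogonal matrices to a tridiagonal matrix obtained from the extremal problem for $f$. The task is then to hide one number in this product so that it cannot be found without reading a constant fraction of the available volume. Our building block alternates dense unitary matrices with diagonal ones, as in the Forrelation problem \cite{AA} and its variant with random matrices \cite{Tal}. For a fixed number $T$ of diagonal factors of order $N$, the optimal bounds for these problems are $N^{1-1/T}$ up to logarithms, with a signal of size $2^{-\mathcal O(T)}$ \cite{BS,SSW}. This loses too much, both in the count and in the accuracy. We construct a product that transmits almost the full signal and hides it until almost all diagonal entries have been read. These products can be nested at all length scales with a bounded total loss.

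\subsection{Outline}
Section~\ref{sec:basic} fixes the model of computation and reduces the problem to products of orthogonal matrices. Section~\ref{sec:parity} gives two bounds based on parities, one of which treats the excluded patterns at a smaller error. Section~\ref{sec:box} finds a large grid in the graph of every other pattern. We construct the building block in Section~\ref{sec:hide} and nest it in Section~\ref{sec:nest}. The main theorem and examples follow in Section~\ref{sec:main}, and Section~\ref{sec:end} states what remains open. Appendix~\ref{app} proves an estimate for random unitary matrices.

\subsection{Notation}
As in \cite{HMS}, $[A]_{ij}$ is an entry, $A[I,J]$ is a submatrix, and $\mathrm{ND}(A)=\{j-i:[A]_{ij}\ne0\}$. A \emph{pattern} is a finite set $D\subset\Z$ with $0\in D=-D$. Its positive elements are $r_1,\dots,r_d$. We call $D$ \emph{exceptional} if $D\subseteq\{0,\pm a,\pm b,\pm(a+b)\}$ for some positive integers $a,b$. A pattern that is not exceptional has $d\ge3$.

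Throughout, $f:[-1,1]\to\R$ is continuous, $\Pi_k$ is the space of real polynomials of degree at most $k$, and
\[
E_k(f):=\min_{p\in\Pi_k}\max_{|x|\le1}|f(x)-p(x)|,\qquad
\deg_\varepsilon f:=\min\{k:E_k(f)\le\varepsilon\}.
\]
We write $\seg L:=\{0,\dots,L-1\}$. A \emph{box} is a product of such sets, and two of its points are \emph{neighbors} if they differ by a coordinate vector. Coordinate vectors are denoted by $e_j$, the Euclidean norm by $\|\cdot\|$, the imaginary unit by $\mathbf i$, and the unit circle by $\mathbb T$. The distance between probability distributions is always the total variation distance.

\section{Basic material -- row queries and layered matrices}\label{sec:basic}
Let $\mathcal M_n(D)$ be the set of real symmetric $n\times n$ matrices $A$ with $\mathrm{ND}(A)\subseteq D$ and $\|A\|_2\le1$. An algorithm knows $n$, $D$, $f$ and an index $i$. One query returns an entire row of $A$ exactly. Queries may depend on earlier answers and on random choices, and all other (measurable) computations are free.

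\begin{definition}
We denote by $R(f,\varepsilon)$ the least $q$ for which some algorithm always reads at most $q$ rows and, for every $A\in\mathcal M_n(D)$, returns a number within $\varepsilon$ of $[f(A)]_{ii}$ with probability at least $2/3$.
\end{definition}

For $p\in\Pi_k$, the entry $[p(A)]_{ii}$ is determined by the rows with indices in $i+\U_k$. This gives the upper bound that we want to match,
\begin{equation}\label{eq:upper}
R\bigl(f,E_k(f)\bigr)\le|\U_k|.
\end{equation}
All our lower bounds are proved under the assumptions
\begin{equation}\label{eq:standing}
k\ge1,\qquad E_k(f)>0,\qquad i+\U_k\subseteq\{1,\dots,n\}.
\end{equation}
We set $s:=\lceil k/2\rceil$ and $E:=E_{2s-1}(f)\ge E_k(f)$. The function $f$ enters only through the following classical fact, which says that the usual error bound for Gauss quadrature is attained.

\begin{lemma}\label{lem:jacobi}
There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,s$, with $\|J\|_2\le1$, whose leading $s\times s$ block $J'$ satisfies $\bigl|[f(J)]_{00}-[f(J')]_{00}\bigr|=2E$.
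\end{lemma}
\begin{proof}
Let $p\in\Pi_{2s-1}$ be the best approximation of $f$. By Chebyshev's theorem, $f-p$ takes the values $\pm E$ alternately at some points $x_0<\dots<x_{2s}$. The divided difference at these points has weights of alternating sign and annihilates $\Pi_{2s-1}$. After scaling, it is therefore a difference $\mu-\mu'$ of probability measures with $s+1$ and $s$ atoms that agree on $\Pi_{2s-1}$. Moreover,
\[
\int f\,\mathrm d(\mu-\mu')=\int(f-p)\,\mathrm d(\mu-\mu')=\pm2E.
\]
Let $J$ be the Jacobi matrix of $\mu$. Its eigenvalues are the atoms of $\mu$, and $[f(J)]_{00}=\int f\,\mathrm d\mu$. Since $\mu'$ is an $s$-point rule that is exact on $\Pi_{2s-1}$, it is the Gauss rule of $\mu$. Hence $[f(J')]_{00}=\int f\,\mathrm d\mu'$; see \cite{GM}.
\end{proof}

Let $\alpha_0,\dots,\alpha_s$ be the diagonal entries of $J$ and $\beta_1,\dots,\beta_s$ its subdiagonal entries. The next lemma is a variant of the weighted Feynman clock construction in \cite{MS}.

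\begin{lemma}\label{lem:layer}
Let $V_0,\dots,V_s$ be disjoint subsets of $\{1,\dots,n\}$ with $i\in V_0$ and $|V_0|=\dots=|V_{s-1}|$. Let $Q_t:\R^{V_{t-1}}\to\R^{V_t}$, $1\le t<s$, be orthogonal, and let $W:\R^{V_s}\to\R^{V_{s-1}}$ have orthonormal columns. Define the symmetric matrix $A$ by
\[
A[V_t,V_t]=\alpha_tI,\qquad A[V_t,V_{t-1}]=\beta_tQ_t\quad(1\le t<s),\qquad A[V_{s-1},V_s]=\beta_sW,
\]
with zeros outside these blocks and their transposes. Then $\|A\|_2\le1$, and
\begin{equation}\label{eq:mix}
[f(A)]_{ii}=\omega\,[f(J)]_{00}+(1-\omega)\,[f(J')]_{00},\qquad
\omega:=\|W^TQ_{s-1}\cdots Q_1e_i\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Extend the columns of $W$ to an orthonormal basis of $\R^{V_{s-1}}$. For a basis vector $y$, put $y^{(t)}=Q_{t+1}^T\cdots Q_{s-1}^Ty\in\R^{V_t}$ for $0\le t<s$. If $y$ is a column of $W$, also put $y^{(s)}=W^Ty$. These vectors span an invariant subspace, on which $A$ acts as $J$ if $y$ is a column of $W$ and as $J'$ otherwise. The subspaces are mutually orthogonal, and $A$ vanishes on their orthogonal complement. Expanding $e_i$ in the basis formed by the vectors $y^{(0)}$ gives \eqref{eq:mix}.
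\end{proof}

\section{Lower bounds from parities}\label{sec:parity}
A product of independent uniform signs stays uniform until every factor has been read. This observation is the source of the linear bound in \cite{MS}. We need the following version for diagonal entries.

\begin{lemma}\label{lem:cycle}
Assume \eqref{eq:standing} and $d\ge2$. Then $R(f,\varepsilon)\ge k/4$ for every $\varepsilon<E_k(f)$.
\end{lemma}
\begin{proof}
Choose $0<b<a$ in $D$. If $s=1$, place $J$ on the indices $i,i+a$, or $J'$ on the index $i$. The two values of $[f(A)]_{ii}$ differ by $2E$, so at least one row must be read.

Let $s\ge2$. Join $i$ to $z=i+(s-1)a+b$ by two paths, with inner nodes $u_t=i+ta$ and $v_t=i+(t-1)a+b$ for $1\le t<s$. Put the entries of $J$ along both paths, with the first and the last edge weights divided by $\sqrt2$. Then multiply the $s$ edges of the first path by independent uniform signs. A diagonal similarity moves all signs to the edge from $u_{s-1}$ to $z$. In the basis $e_i$, $(e_{u_t}\pm e_{v_t})/\sqrt2$, $e_z$, the matrix splits into two principal submatrices of $J$. The one containing $e_i$ is $J$ if the product of the signs is $1$, and $J'$ otherwise. Thus $A\in\mathcal M_n(D)$, and an error below $E$ reveals the product. Each row contains at most two of the signs, so at least $s/2$ rows are needed.
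\end{proof}

Many parities in parallel give a bound of order $|\U_k|$ for the exceptional patterns, at the price of a smaller error.

\begin{theorem}\label{thm:planar}
There is an absolute constant $c>0$ with the following property. Let $D$ be exceptional and not contained in any set $\{0,\pm b,\pm2b\}$, and assume \eqref{eq:standing}. Then
\[
R\bigl(f,E_k(f)/(10\sqrt k)\bigr)\ge c\,|\U_k|.
\]
\end{theorem}
\begin{proof}
Let $a=\max D$, let $b$ be another positive element of $D$, and put $a'=a/\gcd(a,b)$. The assumptions give $a'\ge3$ and $D\subseteq\{0,\pm a,\pm b,\pm(a-b)\}$. Hence
\[
|\U_k|\le\min\{(2k+1)^2,\,2ka'+1\}\le9k\min\{k,a'\}.
\]
If $s<16$, Lemma~\ref{lem:cycle} suffices. Otherwise let $N=\min\{\lfloor(a'+1)/4\rfloor,\lfloor s/16\rfloor\}$, so that $N\ge\min\{k,a'\}/64$. The map $(x,y)\mapsto i+xa+yb$ is injective on the strip $\Z\times\seg{4N-1}$. In this strip we take $2N$ paths with $s$ points each:
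\begin{itemize}
\item $P_{2N-1}$ goes up from $(0,0)$ to $(0,4N-2)$, and then to the right.
\item For $0\le j\le2N-2$, the path $P_j$ goes left from $(2j+1,2j+1)$ to $(1,2j+1)$, down to $(1,2j)$, and then to the right. If $j$ is even, its last step goes up instead.
\end{itemize}
The paths are disjoint because $s\ge16N$. For $t<s$, let $V_t$ consist of the points reached after $t$ steps. For even $j$, the ends of $P_j$ and $P_{j+1}$ have the unused common neighbor $(s-2-2j,2j+2)$. These $N$ points form $V_s$, and $W$ joins each of them to its two ends with weight $1/\sqrt2$. All points have $x,y\ge0$ and $x+y\le s$, so their images lie in $i+\U_k$.

The matrices $Q_t$ move values along the paths, with two modifications. First, for $j\le2N-2$, both of $(0,2j),(1,2j+1)\in V_{2j}$ are neighbors of both of $(0,2j+1),(1,2j)\in V_{2j+1}$. So $Q_{2j+1}$ may contain any rotation between $P_{2N-1}$ and $P_j$. We choose these rotations so that $Q_{4N-3}\cdots Q_1e_i$ has the value $(2N)^{-1/2}$ on every path. Second, for even $j$, we multiply the last $\lfloor s/2\rfloor$ edges of $P_j$ by independent uniform signs. Lemma~\ref{lem:layer} gives $A\in\mathcal M_n(D)$, and $N\omega$ is the number of even $j$ for which the signs on $P_j$ have product $1$.

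An algorithm that reads fewer than $N\lfloor s/2\rfloor/4$ rows leaves $M>N/2$ of these $N$ groups of signs incomplete. Given what it has seen, $N\omega$ is a constant plus a binomial variable with parameters $M$ and $1/2$. Each value has probability at most $\min\{1/2,M^{-1/2}\}$. By \eqref{eq:mix}, the output has error at most $\varepsilon$ only if $N\omega$ lies in a certain interval of length $N\varepsilon/E$. For $\varepsilon=E_k(f)/(10\sqrt k)$, this has probability at most $1/2+\sqrt{2N}\,\varepsilon/E<2/3$.
\end{proof}

\begin{remark}
For an error $\theta E$ with fixed $\theta$, these matrices are easy: a bounded number of randomly chosen paths determines $\omega$ accurately enough. To defeat sampling, we need values on different paths to interfere repeatedly. This is why we now look for a third grid direction.
\end{remark}

\section{Finding a grid in the graph of a pattern}\label{sec:box}
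The offsets in $D$ may satisfy integer relations of any size. The next lemma shows that, unless $|\U_k|=\mathcal O(k)$, they still generate a grid of volume comparable to $|\U_k|$ that extends in at least three directions. Its first case follows Davenport's construction of boxes free of lattice points \cite{Dav}.

\begin{lemma}\label{lem:box}
For each $d\ge3$ there is a constant $K$ with the following property. Let $D$ be a pattern with $d$ positive elements that is not exceptional, and let $k\ge1$. Then either $|\U_k|\le Kk$, or there are $g_0,\dots,g_m\in D$, with $2\le m<d$, and integers $2\le L_1,\dots,L_m\le k$, with $L_1\ge4$, such that $|\U_k|\le KkL_1\cdots L_m$ and the map
\begin{equation}\label{eq:embed}
(t,x)\mapsto tg_0+x_1g_1+\dots+x_mg_m
\end{equation}
is injective on $\Z\times\seg{L_1}\times\dots\times\seg{L_m}$.
\end{lemma}
\begin{proof}
Let $\phi(x)=\sum_jx_jr_j$ on $\Z^d$ and $\Lambda=\ker\phi$. Put $Y_0=\{0\}$. For $j=1,\dots,d-1$, choose $v_j\in\Lambda\setminus Y_{j-1}$ with $\lambda_j:=\|v_j\|_\infty$ minimal, and let $Y_j$ be the real span of $v_1,\dots,v_j$. Then $1\le\lambda_1\le\dots\le\lambda_{d-1}$.

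Every element of $\U_k$ has a preimage in $[-k,k]^d$. Adding the vectors $\sum_jn_jv_j$, with integers $0\le n_j\le k/(d\lambda_j)$, gives at least $\prod_{j<d}\max\{1,k/(d\lambda_j)\}$ preimages in $[-2k,2k]^d$. Therefore
\begin{equation}\label{eq:count}
|\U_k|\le(5d)^d\,k\prod_{j<d}\min\{k,\lambda_j\}.
\end{equation}
If $\min\{k,\lambda_{d-1}\}$ is bounded in terms of $d$, the first alternative holds. We may thus assume that $k$ and $\lambda_{d-1}$ exceed a sufficiently large constant depending on $d$.

\emph{Case 1: $\lambda_{d-2}>2^d$.} The space $Y_j$ contains a nonzero vector vanishing on any $j-1$ prescribed coordinates. Renumbering the coordinates one at a time, we find $u_j\in Y_j$ with $\|u_j\|_\infty=1$ whose first $j$ coordinates are $0,\dots,0,1$. If $x=\sum_{l\le j}c_lu_l$ and $M=\max_{l\le j}|x_l|$, forward substitution gives $|c_l|\le2^{l-1}M$, and so $\|x\|_\infty\le2^dM$. A nonzero $x\in\Lambda$ lies in $Y_j\setminus Y_{j-1}$ for some $j$, and then $\|x\|_\infty\ge\lambda_j$. Consequently $|x_l|\ge2^{-d}\lambda_l$ for some $l<d$.

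Put $L_l=\min\{k,\lceil2^{-d}\lambda_l\rceil\}$. It follows that $\phi$ is injective on $\seg{L_1}\times\dots\times\seg{L_{d-1}}\times\Z$. We have $L_{d-2}\ge2$ and $L_{d-1}\ge4$. Take $g_0=r_d$, discard the directions with $L_l=1$, and list the others in reverse order. The volume bound follows from \eqref{eq:count}.

\emph{Case 2: $\lambda_{d-2}\le2^d$.} Then $Y_{d-2}$ belongs to a finite list of subspaces that depends only on $d$. For each of them, fix a surjective homomorphism $\psi:\Z^d\to\Z^2$ with kernel $Y_{d-2}\cap\Z^d$, and a homomorphism $\iota$ with $\psi\iota=\mathrm{id}$. Since $\ker\psi\subseteq\Lambda$, we have $\phi=\bar\phi\psi$, where $\bar\phi=\phi\iota$. Let $z$ generate the kernel of $\bar\phi$. Then $\iota z\in\Lambda\setminus Y_{d-2}$, so $\|\iota z\|_\infty\ge\lambda_{d-1}$.

The vectors $p_j=\psi(e_j)$ generate $\Z^2$. The $2d$ vectors $\pm p_j$ are nonzero and distinct, because $\bar\phi(p_j)=r_j$. We claim that there are $u,v,w$ among the $p_j$ such that $u,v$ are linearly independent and $w\notin\Z u+\Z v$. Otherwise every independent pair is a basis of $\Z^2$, and so has determinant $\pm1$. In one such basis $u,v$, all $p_j$ then have coordinates in $\{0,\pm1\}$. Each remaining $p_j$ is thus $\pm(u+v)$ or $\pm(u-v)$. Both types cannot occur, since their determinant is $\pm2$. Hence $d=3$ and one offset is the sum of the other two. This makes $D$ exceptional, and the claim follows.

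Write $z=z_1u+z_2v$ and $w=w_1u+w_2v$ with real coefficients. Exchanging $u$ and $v$ if necessary, assume $|z_1|\ge|z_2|$. As the list is finite, there is $K'=K'(d)$ with $|z_1|\ge\lambda_{d-1}/K'$ and $|w_1|\le K'$. Put
\[
g_0=\bar\phi(v),\quad g_1=\bar\phi(u),\quad g_2=\bar\phi(w),\quad
L_1=\min\{k,\lfloor|z_1|-K'\rfloor\},\quad L_2=2.
\]
Suppose that $tv+x_1u+x_2w=\nu z$ for integers $t,x_1,x_2,\nu$ with $|x_1|<L_1$ and $|x_2|\le1$. Then $|\nu z_1|=|x_1+x_2w_1|<|z_1|$, so $\nu=0$. The choice of $w$ forces $x_2=0$, and then $t=x_1=0$. Thus \eqref{eq:embed} is injective. Finally, $L_1\ge4$ and $L_1\ge\min\{k,\lambda_{d-1}/(2K')\}$, since $k$ and $\lambda_{d-1}$ are large. The volume bound again follows from \eqref{eq:count}.
\end{proof}

\section{Hiding a phase in a product of unitary matrices}\label{sec:hide}
In this section, $N$ is a positive multiple of $8$. We consider products
\begin{equation}\label{eq:product}
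U=H_T\Phi_TH_{T-1}\cdots H_1\Phi_1H_0,
\end{equation}
where the $H_t$ are unitary and the $\Phi_t$ are diagonal unitary matrices of order $N$. The $NT$ diagonal entries of the $\Phi_t$ are called \emph{phases}. An algorithm is given all $H_t$ and reads phases one at a time.

We will use the unread phases to pull two trajectories together. This is a version of the proportional coupling for Kac's walk \cite{PS,LQSYZ}; a coupling by phase adjustments also appears in \cite{Sep}. Because the unread set is chosen adaptively, we need contraction in a very high moment. The following estimate is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:contract}
Let $x,x'\in\CC^N$ be unit vectors, let $F\subseteq\{1,\dots,N\}$ and $\gamma\ge64$, and let $H$ be a Haar distributed unitary matrix. Let $\Psi$ be the diagonal unitary matrix that equals $1$ outside $F$ and, for $a\in F$, gives $[\Psi Hx']_a$ the same argument as $[Hx]_a$. Then
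\[
\Ex\|Hx-\Psi Hx'\|^{2\gamma N}\le\bigl(8/\sqrt\gamma\bigr)^{|F|/4}\,\|x-x'\|^{2\gamma N}.
\]
\end{lemma}

\begin{lemma}\label{lem:hide}
There is an absolute constant $C_0$ with the following property. Let $\zeta,\delta\in(0,1/2]$ and $T\ge C_0\zeta^{-25}\log(N/\delta)$. Then there are distributions $\nu_\sigma$, $\sigma\in\mathbb T$, of the factors in \eqref{eq:product} such that:
\begin{enumerate}
\item $\|Ue_1-\sigma e_1\|\le\delta$ almost surely under $\nu_\sigma$.
\item For every algorithm that reads at most $(1-\zeta)NT$ phases, the output distributions under any two of the $\nu_\sigma$ have distance at most $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu$ be the distribution under which the $H_t$ are Haar distributed, the phases are uniform, and all are independent. Expectations refer to $\nu$.

\emph{Step 1: the distributions.} Let $\lambda$ be the uniform probability measure on the unit sphere of $\CC^N$. Let $\chi(x,\cdot)$ be the density, with respect to $\lambda$, of the uniform distribution on the cap of geodesic radius $\tau=\delta/2$ around $x$. The kernel $\chi$ is symmetric and unitarily invariant. A cap of radius $r$ has measure $v(r)$ proportional to $\int_0^r\sin^{2N-2}u\,\mathrm du$, so $v(cr)\ge c^{2N-1}v(r)$ for $0\le c\le1$. Two caps of radius $\tau$ whose centers have geodesic distance $r<\tau$ share a cap of radius $\tau-r$. Since geodesic distance is at most $\pi/2$ times Euclidean distance, we obtain
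\begin{equation}\label{eq:cap}
\frac12\int|\chi(x,z)-\chi(x',z)|\,\mathrm d\lambda(z)\le\frac{8N}{\delta}\|x-x'\|.
\end{equation}
Define $\nu_\sigma$ by its density with respect to $\nu$,
\[
\rho_\sigma:=\int\chi(Ue_1,z)\,\chi(\sigma e_1,z)\,\mathrm d\lambda(z).
\]
Under $\nu$, the vector $Ue_1$ is uniform, so $\Ex\rho_\sigma=1$. If $\rho_\sigma>0$, the two caps meet, which proves the first assertion. From now on $\sigma$ is fixed.

\emph{Step 2: splitting the product.} Let $M=\lceil\zeta NT\rceil$, which is at least $3N$ for large $C_0$. Fix a set $F$ of $M$ positions of phases, and let $F_t$ be its part in $\Phi_t$. Let $\G_F$ be the $\sigma$-algebra generated by all $H_t$ and the phases outside $F$. Put
\[
Z_F:=\bigl(1-\Ex[\rho_\sigma\mid\G_F]\bigr)_+.
\]
Let $t_*$ be the first index with $|F_1|+\dots+|F_{t_*}|\ge M/3$. At least $M/3$ positions of $F$ then lie in the later factors. Set
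\[
x=H_{t_*}\Phi_{t_*}\cdots\Phi_1H_0e_1,\qquad
y=\Phi_{t_*+1}^*H_{t_*+1}^*\cdots\Phi_T^*H_T^*\,\sigma e_1,
\]
and let $g(z)=\Ex[\chi(x,z)\mid\G_F]$ and $g'(z)=\Ex[\chi(y,z)\mid\G_F]$. Both are probability densities. By unitary invariance, $\rho_\sigma=\int\chi(x,z)\chi(y,z)\,\mathrm d\lambda(z)$. Given $\G_F$, the vectors $x$ and $y$ are independent, so $\Ex[\rho_\sigma\mid\G_F]=\int gg'\,\mathrm d\lambda$. The inequality $gg'\ge1-(1-g)_+-(1-g')_+$ yields
\begin{equation}\label{eq:split}
Z_F\le\frac12\int|g-1|\,\mathrm d\lambda+\frac12\int|g'-1|\,\mathrm d\lambda.
\end{equation}
(Cutting in the middle is the usual way to pass from total variation to separation distance \cite{AD}.)

\emph{Step 3: the coupling.} Let $x_0=e_1$, and let $x_0'$ be uniform and independent of everything else. For $1\le t\le t_*$, put
\[
x_t=\Phi_tH_{t-1}x_{t-1},\qquad x_t'=\Phi_t\Psi_tH_{t-1}x_{t-1}',
\]
where $\Psi_t$ is the matrix of Lemma~\ref{lem:contract} for $x_{t-1}$, $x'_{t-1}$, $F_t$ and $H_{t-1}$. This matrix is determined by $\G_F$, $x_0'$ and $\Phi_1,\dots,\Phi_{t-1}$. Given these, the entries of $\Phi_t\Psi_t$ in $F_t$ are independent and uniform, and its other entries are $\G_F$-measurable. Hence, given $\G_F$, the sequence $(\Phi_t\Psi_t)_t$ is independent of $x_0'$. It follows that $x'=H_{t_*}x'_{t_*}$ is uniform given $\G_F$, and so $\Ex[\chi(x',z)\mid\G_F]=1$. By \eqref{eq:cap},
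\[
\frac12\int|g-1|\,\mathrm d\lambda\le\frac{8N}\delta\,\Ex\bigl[\|x-x'\|\bigm|\G_F\bigr].
\]
Choose $\gamma=64(\mathrm e^2/\zeta)^{24}$ and $p=2\gamma N$. The matrix $H_{t-1}$ is independent of $(x_{t-1},x'_{t-1})$, so Lemma~\ref{lem:contract} applies at each step and gives
\[
\Ex\|x-x'\|^p\le2^p\bigl(8/\sqrt\gamma\bigr)^{M/12}=2^p(\zeta/\mathrm e^2)^M.
\]
The vector $y$ is generated in the same way from the factors $H_t^*$ and $\Phi_t^*$, so the same estimates hold for $g'$. By \eqref{eq:split} and the inequalities of Jensen and Minkowski,
\[
\Ex Z_F^p\le(32N/\delta)^p(\zeta/\mathrm e^2)^M.
\]
There are $\binom{NT}{M}\le(\mathrm e/\zeta)^M$ sets $F$. Therefore
\begin{equation}\label{eq:max}
\Ex\max_FZ_F\le\Bigl(\sum_F\Ex Z_F^p\Bigr)^{1/p}
\le\frac{32N}\delta\,\mathrm e^{-M/p}\le\frac{32N}\delta\,\mathrm e^{-\zeta T/(2\gamma)}\le\frac\delta2,
\end{equation}
provided that $C_0$ is large enough.

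\emph{Step 4: adaptive algorithms.} By fixing the random choices and adding queries, we may assume that the algorithm is deterministic and leaves exactly $M$ phases unread. Let $S$ be the event that its output lies in a given measurable set. Let $S_F\subseteq S$ be the part on which the unread set is $F$. Changing unread phases does not change the run, so $S_F\in\G_F$. By \eqref{eq:max},
\[
\nu_\sigma(S)=\sum_F\Ex\bigl[\mathbf 1_{S_F}\Ex[\rho_\sigma\mid\G_F]\bigr]
\ge\nu(S)-\Ex\max_FZ_F\ge\nu(S)-\delta/2.
\]
Thus the output distribution under each $\nu_\sigma$ is within $\delta/2$ of the one under $\nu$. The second assertion follows.
\end{proof}

\section{Filling a box by nested products}\label{sec:nest}
The factors $H_t$ are dense, whereas the grid of Lemma~\ref{lem:box} couples only neighbors. A \emph{layer} on a box $\Omega$ is a unitary matrix on $\CC^\Omega$ that is a direct sum of $1\times1$ blocks and of $2\times2$ blocks on pairs of neighbors. The blocks are called \emph{gates}. A \emph{circuit} of depth $h$ is a sequence of $h$ layers. Its \emph{layout} is the list of positions of its gates, and a query returns one gate. We write $e_0$ for the coordinate vector of the corner $0\in\Omega$.

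We use the parallel Givens factorization of Sameh and Kuck \cite{SK}:
\begin{equation}\label{eq:givens}
\begin{minipage}{0.85\textwidth}
A unitary matrix on $w$ points that form a path is a product of $2w$ layers whose layout does not depend on the matrix. The gates are real if the matrix is real.
\end{minipage}
\end{equation}
Indeed, the entry $(p,q)$ with $p>q$ can be annihilated at step $w-p+2q-1$ by a rotation of rows $p-1$ and $p$, and a diagonal matrix remains.

\begin{definition}
A family $(\mathcal C_\sigma)_{\sigma\in\mathbb T}$ of distributions of circuits, with a common layout and measurable in $\sigma$, is \emph{$(q,\delta)$-hiding} if:
\begin{enumerate}
\item The product $U$ of the layers satisfies $\|Ue_0-\sigma e_0\|\le\delta$ almost surely under $\mathcal C_\sigma$.
\item For every algorithm that makes fewer than $q$ queries, the output distributions under any two of the $\mathcal C_\sigma$ have distance at most $\delta$.
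\end{enumerate}
\end{definition}

\begin{example}\label{ex:wire}
On a single point, take $\ell$ uniform phases conditioned to have product $\sigma$. Any $\ell-1$ of them are independent and uniform, so this is an $(\ell,0)$-hiding family of depth $\ell$.
\end{example}

We enlarge the box by replacing each phase in \eqref{eq:product} with a circuit that hides it. The simulation in the proof is of the kind used in composition theorems for query complexity; see, e.g., \cite{Anshu}.

\begin{lemma}\label{lem:compose}
Let $N,T,\zeta,\delta$ be as in Lemma~\ref{lem:hide}. Suppose that the box $\Omega'$ carries a $(q,\delta')$-hiding family $(\mathcal C'_\sigma)$ of depth $h$. Let $\Omega$ be obtained by multiplying one side length of $\Omega'$ by $N$, and let $w$ be the new length of that side. Then $\Omega$ carries a
\[
\bigl((1-\zeta)NTq,\ \delta+2NT\delta'\bigr)\text{-hiding family of depth }Th+2w(T+1).
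\]
\end{lemma}
\begin{proof}
The box $\Omega$ consists of $N$ translates of $\Omega'$. Their corners lie on a line of $w$ points. We identify the span of the corresponding coordinate vectors with $\CC^N$, so that $e_0$ becomes $e_1$. Draw the factors of \eqref{eq:product} from $\nu_\sigma$. Extend each $H_t$ by the identity and realize it by \eqref{eq:givens}. Replace each $\Phi_t$ by $N$ \emph{subcircuits} acting in parallel on the translates. The subcircuit for a phase $\varphi$ is drawn from $\mathcal C'_\varphi$, independently of the others.

The subcircuits replacing $\Phi_t$ have disjoint supports, so they map every $x\in\CC^N$ to a vector within $\delta'\|x\|$ of $\Phi_tx$. A telescoping sum shows that the whole circuit maps $e_0$ to a vector within $\delta+T\delta'$ of $\sigma e_0$.

Let $\mathcal A$ make fewer than $(1-\zeta)NTq$ queries. We simulate it by an algorithm $\mathcal B$ that is given the $H_t$ and reads phases. Gates outside the subcircuits are known to $\mathcal B$. For each subcircuit, $\mathcal B$ answers the queries numbered $1,2,\dots$ from an independent sample of $\mathcal C'_1$, as long as their number is less than $q$. At the next query, it reads the phase $\varphi$. It then continues with a sample of $\mathcal C'_\varphi$ conditioned on the gates already returned, using fixed versions of the conditional distributions. Each phase read accounts for at least $q$ queries, so $\mathcal B$ reads at most $(1-\zeta)NT$ phases.

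Fix the factors of \eqref{eq:product}. If every initial sample were drawn from $\mathcal C'_\varphi$ instead of $\mathcal C'_1$, the simulation would be exact. Make this change for one subcircuit at a time. With respect to the sample being changed, the entire process is a randomized algorithm with fewer than $q$ queries. Each change therefore moves the output distribution by at most $\delta'$. So the output distributions of $\mathcal A$ and $\mathcal B$ have distance at most $NT\delta'$ for every $\sigma$, and Lemma~\ref{lem:hide} completes the proof.
\end{proof}

A single application with $N=w$ would need a depth of order $w\log w$, and hence lose logarithmic factors in the volume. We avoid this by cutting the box into few pieces at the coarsest scale and into more and more pieces at the finer scales.

\begin{proposition}\label{prop:fill}
For $m\ge1$ and $\eta>0$ there is $C=C(m,\eta)\ge1$ with the following property. Let $\Omega\subset\Z^m$ be a box whose side lengths are powers of $8$, the largest being $w$. For every integer $h\ge Cw$, the box $\Omega$ carries an $(h|\Omega|/8,\eta)$-hiding family of depth $h$.
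\end{proposition}
\begin{proof}
Put $\Omega_1=\Omega$. As long as $\Omega_j$ is not a single point, let $w^{(j)}$ be its largest side length. Obtain $\Omega_{j+1}$ by dividing one side of that length by $N_j=\min\{8^j,w^{(j)}\}$. Let $j_*\ge0$ be the number of steps. For a large integer $B$, set
\[
\zeta_j=(j+1)^{-2},\qquad\delta_j=\mathrm e^{-Bj^2},\qquad T_j=B^2(j+1)^{52},\qquad M_j=T_1\cdots T_j,
\]
with $M_0=1$. These parameters satisfy the assumptions of Lemma~\ref{lem:hide} if $B\ge\max\{3,2C_0\}$. Start with Example~\ref{ex:wire} on the point $\Omega_{j_*+1}$, with $\ell$ to be chosen, and apply Lemma~\ref{lem:compose} for $j=j_*,\dots,1$. This gives a $(q,\delta)$-hiding family on $\Omega$, of some depth $h'$, where
\begin{align*}
q&=\ell\prod_{j\le j_*}(1-\zeta_j)N_jT_j\ge\tfrac12\,\ell M_{j_*}|\Omega|,\\
\delta&=\sum_{j\le j_*}\delta_j\prod_{l<j}2N_lT_l,\qquad\qquad
h'\le\ell M_{j_*}+4\sum_{j\le j_*}M_jw^{(j)}.
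\end{align*}
For $l<j$ we have $\log(2N_lT_l)\le(55+2\log B)j$, which is at most $Bj/2$ for large $B$. Hence $\delta\le\sum_{j\ge1}\mathrm e^{-Bj^2/2}$. We fix $B=B(\eta)$ so that $\delta\le\eta$.

To bound the depth, we show that
\begin{equation}\label{eq:decay}
w^{(j+m)}\le8^{-j}w^{(j)}\qquad\text{if }j+m\le j_*.
\end{equation}
A side divided at step $j$ or later has length at most $b=\max\{1,8^{-j}w^{(j)}\}$ afterwards. If $w^{(j+m)}>b$, each of the steps $j,\dots,j+m-1$ divides a side longer than $b$. These are then $m$ different sides, so no side longer than $b$ remains, a contradiction. Thus $w^{(j+m)}\le b$, and \eqref{eq:decay} follows because $w^{(j+m)}>1$.

Iterating \eqref{eq:decay} gives $w^{(j)}\le8^{-(j-m)^2/(2m)}w$ for $m\le j\le j_*$. On the other hand, $\log M_j\le j(2\log B+52\log(j+1))$. Consequently there is $C_1=C_1(m,\eta)\ge1$ such that
\[
\sum_{j\le j_*}M_jw^{(j)}\le C_1w\qquad\text{and}\qquad M_{j_*}\le C_1w.
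\]
Take $C=8C_1$ and $\ell=\lfloor h/(2M_{j_*})\rfloor\ge h/(4M_{j_*})$. Then $q\ge h|\Omega|/8$ and $h'\le h/2+4C_1w\le h$. We append identity layers to reach depth $h$.
\end{proof}

\section{The number of rows for a given pattern}\label{sec:main}
It remains to place these circuits in the grid of Lemma~\ref{lem:box}.

\begin{theorem}\label{thm:main}
For $d\ge3$ and $0<\theta<1$ there is $c=c(d,\theta)>0$ with the following property. Let $D$ be a pattern with $d$ positive elements that is not exceptional. Let $f:[-1,1]\to\R$ be continuous, let $k\ge1$ satisfy $E_k(f)>0$, and let $i+\U_k\subseteq\{1,\dots,n\}$. Then
\[
R\bigl(f,\theta E_k(f)\bigr)\ge c\,|\U_k|.
\]
\end{theorem}
\begin{proof}
All constants in this proof depend only on $d$ and $\theta$. By Lemma~\ref{lem:cycle}, we may assume that $k$ is sufficiently large and that the second alternative of Lemma~\ref{lem:box} holds. Put
\[
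X=\seg{L_1}\times\dots\times\seg{L_m},\qquad\eta=\frac{1-\theta}4,\qquad h=\Bigl\lfloor\frac{s-1}{64m}\Bigr\rfloor.
\]
Let $C$ be the constant of Proposition~\ref{prop:fill}. Since $k$ is large, $h\ge C$ and $h$ is at least a constant times $k$. Let $w_l$ be the largest power of $8$ not exceeding $\min\{h/C,\max\{1,L_l/4\}\}$. Then $4w_1\le L_1$ and $2w_l\le L_l$. Since $L_l\le k$, each $w_l$ is at least a constant times $L_l$. By Proposition~\ref{prop:fill} and Lemma~\ref{lem:box}, the box $\Omega=\seg{w_1}\times\dots\times\seg{w_m}$ carries a $(q,\eta)$-hiding family $(\mathcal C_\sigma)$ of depth $h$ with
\[
q=h|\Omega|/8\ge c\,|\U_k|.
\]
We now turn a circuit of this family, with product $U$, into a matrix in $\mathcal M_n(D)$.

\emph{Step 1: real gates.} Store the real and imaginary parts of the coordinate $y\in\Omega$ at the points $(2y_1,y_2,\dots,y_m)$ and $(2y_1+1,y_2,\dots,y_m)$ of $\widetilde\Omega=\seg{2w_1}\times\seg{w_2}\times\dots\times\seg{w_m}$. A complex gate becomes an orthogonal matrix on two or four points, which can be ordered as a path. By \eqref{eq:givens}, each layer becomes $8$ real layers. Split each of these into $m$ layers, so that the $2\times2$ gates within one layer are parallel to the same axis. We obtain a real circuit of depth $8mh$ on $\widetilde\Omega$. Each of its gates depends on at most one complex gate.

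\emph{Step 2: moves in $X$.} Store the coordinate $y\in\widetilde\Omega$ at the point $2y$ of $X_0:=2\widetilde\Omega\subset X$. We replace each real layer by four \emph{moves}. Let $u$ be the coordinate vector in the direction of its gates, and let $v$ be another coordinate vector, which exists because $m\ge2$. The two values belonging to a gate at $x$ and $x+2u$ occupy in turn the positions
\[
(x,\,x+2u)\to(x+v,\,x+u)\to(x,\,x+u+v)\to(x+v,\,x+u)\to(x,\,x+2u).
\]
The value belonging to a $1\times1$ gate at $x$ follows $x\to x+v\to x\to x+v\to x$. Every move takes a value to a neighbor. In the second move, both $x+v$ and $x+u$ are neighbors of both $x$ and $x+u+v$, so we can apply the gate in that move.

All positions lie in $X$ by the choice of the $w_l$. No two values occupy the same position at the same time, since $0$, $u$, $v$ and $u+v$ are distinct modulo $2$. With $t_*=32mh$, we obtain sets $X_0,X_1,\dots,X_{t_*}=X_0$ and orthogonal maps $\R^{X_t}\to\R^{X_{t+1}}$ that couple only neighbors. Their product equals that of the real circuit. The coordinate sum of a point of $X_t$ has the parity of $t$, so $X_t\cap X_{t+1}=\emptyset$.

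\emph{Step 3: the matrix.} In $\Z\times X$, define the disjoint sets
\begin{align*}
V_{2t}&=\{t\}\times X_t,\qquad V_{2t+1}=\{t\}\times X_{t+1}&&(0\le t<t_*),\\
V_t&=\{t-t_*\}\times X_0&&(2t_*\le t<s),
\end{align*}
and $V_s=\{(s-t_*,0)\}$. For $t<t_*$, let $Q_{2t+1}$ be the move from $X_t$ to $X_{t+1}$. Every other $Q_t$ shifts the first coordinate by one. Let $W$ join $(s-t_*,0)$ to $(s-t_*-1,0)$ with weight $1$.

Identify $(t,x)$ with the index $i+tg_0+\sum_lx_lg_l$. This is injective by Lemma~\ref{lem:box}. The indices used lie in $i+\U_k$, because $t+\sum_lx_l\le s-t_*+4mh\le k$. Lemma~\ref{lem:layer} now gives $A\in\mathcal M_n(D)$ with
\[
\omega=\bigl(\operatorname{Re}\,e_0^*Ue_0\bigr)^2.
\]
A row of $A$ meets at most one move, and so depends on at most one complex gate. Hence a query to $A$ can be answered with at most one query to the circuit.

\emph{Step 4: conclusion.} Under $\mathcal C_1$ we have $\omega\ge(1-\eta)^2$, and under $\mathcal C_{\mathbf i}$ we have $\omega\le\eta^2$. By Lemma~\ref{lem:jacobi} and \eqref{eq:mix}, the two ranges of $[f(A)]_{ii}$ are separated by at least
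\[
2E(1-2\eta)=(1+\theta)E>2\theta E_k(f).
\]
An algorithm that has error at most $\theta E_k(f)$ with probability at least $2/3$ therefore has output distributions at distance at least $1/3>\eta$ in the two cases. It must make at least $q$ queries.
\end{proof}

\begin{corollary}\label{cor:two}
Let $D$ be a pattern that is not exceptional, and let $\varepsilon>0$. Suppose that $k=\deg_{2\varepsilon}f\ge2$ and $i+\U_k\subseteq\{1,\dots,n\}$. Then, with $c_d>0$ depending only on $d$,
\[
c_d\,\bigl|\U_{\deg_{2\varepsilon}f}\bigr|\le R(f,\varepsilon)\le\bigl|\U_{\deg_\varepsilon f}\bigr|.
\]
\end{corollary}
\begin{proof}
The upper bound follows from \eqref{eq:upper}. For the lower bound, note that $\varepsilon<E_{k-1}(f)/2$. Apply Theorem~\ref{thm:main} with $\theta=1/2$ and degree $k-1$, and use $|\U_k|\le(2d+1)|\U_{k-1}|$.
\end{proof}

\begin{example}
The seven-point stencil has the pattern $D=\{0,\pm1,\pm g,\pm g^2\}$, which is not exceptional for $g\ge2$. For $k\le g$, the numbers $x+yg+zg^2$ with $0\le x,y,z\le k/3$ are distinct, so $|\U_k|=\Theta(k^3)$. Assume that $k\le g$ and $i+\U_k\subseteq\{1,\dots,n\}$ for the degrees occurring below.

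If $f$ is the Chebyshev polynomial of degree $k+1$, then $E_k(f)=1$. The output $0$ has error at most $1$ and needs no rows. By Theorem~\ref{thm:main}, the error $0.99$ already needs $\Omega(k^3)$ rows.

Next, consider $[A^{-1}]_{ii}$ for symmetric $A$ with spectrum in $[1,\kappa]$, where $\kappa\ge2$. Mapping this interval affinely to $[-1,1]$ preserves the pattern. By a formula of Chebyshev (see \cite{Mei}), the best approximation error of degree $k$ is
\begin{equation}\label{eq:inverse}
\frac{\kappa-1}{2\kappa}\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^k.
\end{equation}
For $\varepsilon\le1/100$, both degrees in Corollary~\ref{cor:two} are at least $2$ and of order $\sqrt\kappa\log(1/\varepsilon)$. Thus $\Theta(\kappa^{3/2}\log^3(1/\varepsilon))$ rows are necessary and sufficient.
\end{example}

\begin{example}
For the nine-point stencil, $D=\{0,\pm1,\pm(g-1),\pm g,\pm(g+1)\}$ with $g\ge3$, we have $|\U_k|=\Theta(k^2)$ for $k\le g$. Under the assumptions of the previous example, $[A^{-1}]_{ii}$ costs $\Theta(\kappa\log^2(1/\varepsilon))$ rows.

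The five-point pattern $\{0,\pm1,\pm g\}$, $g\ge3$, is exceptional. Here Theorem~\ref{thm:planar} gives the same order when $\varepsilon\le1/\kappa$ and $\varepsilon$ is below an absolute constant. Indeed, we can choose $k$ of order $\sqrt\kappa\log(1/\varepsilon)$ such that \eqref{eq:inverse} is at least $\sqrt\varepsilon/4$, and this exceeds $10\sqrt k\,\varepsilon$.
\end{example}

\section{Concluding remarks}\label{sec:end}
For a symmetric pattern that is not exceptional and a diagonal entry away from the boundary, $|\U_k|$ rows suffice for the error $E_k(f)$, and a constant multiple of $|\U_k|$ rows is necessary for any fixed fraction of that error. In this sense the size of the submatrix in \cite{HMS} can be improved by at most a constant factor, even by adaptive randomized methods. The hard matrices are real symmetric, so the bound also holds for every class of matrices that contains $\mathcal M_n(D)$.

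The result concerns the worst case, and the constant produced by our proof is extremely small. The hard matrices rely on cancellation and vary along their diagonals. We make no claim about nonnegative or Toeplitz matrices, or about the trace.

Two questions remain. One is the true dependence of $c(d,\theta)$ on $d$, which matters when the number of diagonals grows with $k$. The other is whether the factor $\sqrt k$ in Theorem~\ref{thm:planar} can be removed. The graphs of the exceptional patterns are planar, and our realization of gates uses a third grid direction.

\appendix
\section{Proof of the contraction estimate}\label{app}
We prove Lemma~\ref{lem:contract}. We may assume that $F\ne\emptyset$ and $\rho:=\|x-x'\|>0$. Put $p=Hx$ and $q=Hx'$. Write $p-q=\rho u$ and $p+q=\rho'v$ with unit vectors $u,v$ and $\rho'\ge0$, taking $v=\mathbf iu$ if $\rho'=0$. Since $\|p\|=\|q\|$, we have $\operatorname{Re}v^*u=0$. Hence
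\[
u=\mathbf i\alpha v+\beta w,\qquad\alpha^2+\beta^2=1,
\]
where $\alpha,\beta$ are real and depend only on $x,x'$, and $(v,w)$ is the image under $H$ of a fixed orthonormal pair.

From $|p_a|^2-|q_a|^2=\rho\rho'\operatorname{Re}(u_a\bar v_a)$ and $|p_a|+|q_a|\ge\rho'|v_a|$, we get, almost surely,
\[
\bigl||p_a|-|q_a|\bigr|\le\rho\,|\operatorname{Re}(u_a\bar v_a)|/|v_a|.
\]
Aligning the arguments in coordinate $a$ replaces $|p_a-q_a|^2$ by $(|p_a|-|q_a|)^2$. It therefore lowers the squared distance by at least $\rho^2\xi_a^2$, where
\[
\xi_a:=\frac{\operatorname{Im}(u_a\bar v_a)}{|v_a|}=\alpha|v_a|+\beta\,\frac{\operatorname{Im}(w_a\bar v_a)}{|v_a|}.
\]
Choose $S\subseteq F$ with $r=\lceil|F|/4\rceil\le N/4$ elements. Using $1-t\le\mathrm e^{-t}$, we obtain
\begin{equation}\label{eq:exp}
\|p-\Psi q\|^{2\gamma N}\le\rho^{2\gamma N}\exp\Bigl(-\gamma N\sum_{a\in S}\xi_a^2\Bigr).
\end{equation}

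We compare the subvectors $v_S,w_S$ with Gaussian vectors. Any $r$ coordinates of a uniform unit vector in $\CC^N$ have the density
\[
\frac{(N-1)!}{\pi^r(N-r-1)!}\,(1-\|z\|^2)^{N-r-1},\qquad\|z\|<1.
\]
Given $v$, the vector $w$ is uniform on the unit sphere of $v^\perp$. Thus $w_S$ is distributed as $(I-v_Sv_S^*)^{1/2}w'$, where $w'$ consists of $r$ coordinates of a uniform unit vector in $\CC^{N-1}$. This linear map is a contraction with real Jacobian determinant $1-\|v_S\|^2$. As $N-r-2\ge N/2$, the joint density of $(v_S,w_S)$ is at most
\[
\Bigl(\frac N\pi\Bigr)^{2r}\bigl[(1-\|v_S\|^2)(1-\|w_S\|^2)\bigr]^{N-r-2}
\le4^r\Bigl(\frac N{2\pi}\Bigr)^{2r}\exp\Bigl(-\frac N2\bigl(\|v_S\|^2+\|w_S\|^2\bigr)\Bigr)
\]
on its support. The right-hand side is $4^r$ times the density under which all real and imaginary parts are independent centered normal variables with variance $1/N$.

Under this Gaussian law, the variables $\sqrt N\xi_a$, $a\in S$, are independent. Each has the form $\alpha Y+\beta Z$, where $Y$ has the density $t\mathrm e^{-t^2/2}$ on $t>0$ and $Z$ is an independent standard normal variable. Both densities are bounded by $\mathrm e^{-1/2}$, and $\max\{|\alpha|,|\beta|\}\ge1/\sqrt2$. So $\sqrt N\xi_a$ has a density bounded by $\sqrt{2/\mathrm e}<1$, and the mean of $\exp(-\gamma N\xi_a^2)$ is at most $\int_\R\mathrm e^{-\gamma t^2}\mathrm dt=\sqrt{\pi/\gamma}$. Returning to the Haar distribution, we find
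\[
\Ex\exp\Bigl(-\gamma N\sum_{a\in S}\xi_a^2\Bigr)\le\bigl(4\sqrt{\pi/\gamma}\bigr)^r\le\bigl(8/\sqrt\gamma\bigr)^{|F|/4},
\]
because $\gamma\ge64$. Together with \eqref{eq:exp}, this proves the lemma.\qed

\end{document}
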